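\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Id}{\mathbf{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Price of Finite Message Length for the Near-Far Gain in Massive Gaussian Multiple-Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
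\maketitle

\begin{abstract}
In 2020, M\"uller \cite{mueller} found numerically that iterative soft cancellation with optimized powers comes close to the known bounds for massive Gaussian multiple-access, and that unequal path losses are an advantage. How much the best code loses to finite message length in this near-far situation was left open.

This work answers the question to leading order. Spectral efficiency and per-user error probability are fixed. The path losses are known to all terminals, and their quantile function has a continuous nonzero derivative. The number of users grows first, then the message length $K$. The minimum average transmit energy per bit over all codes is shown to be $a+b/K+o(1/K)$ with explicit constants $a,b>0$. The converse rests on sum-rate bounds for sets of users that depend on the realization of noise and interference. The limit is attained by Gaussian random codes with power control, spatial coupling, and iterative soft cancellation.

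For power control alone, the optimum of the large-system recursion is found to exceed $a$ by an explicit constant times $(\ln K)/K$, to leading order. Thus, every power profile misses the optimal excess energy by a logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In massive multiple-access, the number of users is proportional to the blocklength and each user has only $K$ bits to send. Following \cite{chen}, Polyanskiy \cite{polyanskiy} asked for the least energy per bit at a given per-user error probability. His bounds were tightened in \cite{zadik}.

M\"uller \cite{mueller} carried the iterative decoding and the power-optimizing linear program of \cite{cmt} over to this setting, and pointed out that unequal path losses supply much of the power imbalance that iterative decoding needs. Rigorous results on iterative decoding followed in \cite{hrv,kowshik}, based on spatial coupling and approximate message passing (AMP). The converse side has moved less. The bounds for arbitrary codes in \cite{polyanskiy,zadik,kp} rest on two arguments: Fano's inequality for a set of users that does not depend on messages or noise, and the single-user bound of \cite{ppv}.

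For infinitely long messages, the near-far gain is understood \cite{tse,cmk}. Users are decoded in the order of their path losses, and the received powers follow an exponential profile. At this operating point, a whole chain of sum-rate constraints is tight, and every user sits exactly at its decoding threshold. No margin is left for finite $K$. A single user pays for the missing margin with an excess energy per bit of order $K^{-1/2}$ \cite{ppv}. To our knowledge, even the order of the excess was unknown for many users with continuously distributed path losses.

This work has three aims:
\begin{enumerate}
\item Find the leading term of the excess energy, including its constant, with a converse that holds for all codes.
\item Attain it with a decoder whose complexity, for fixed $K$, is polynomial in the number of users.
\item Find the leading term for power control alone, which is the approach of \cite{mueller}.
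\end{enumerate}
For fixed spectral efficiency and error probability, and for known path losses whose quantile function has a continuous nonzero derivative, the excess turns out to be of order $1/K$. Neither of the two classical converse arguments detects it. One more bit per user also changes the energy by a relative amount of order $1/K$, so the result locates the fundamental limit to within $o(1)$ bits per user. In the large-system recursion for power control alone, the excess is of order $(\ln K)/K$.

The following methods are combined:
\begin{enumerate}[A)]
\item Weighting a chain of sum-rate constraints by the increments of the path loss, as in \cite{tse}.
\item A sum-rate bound for a random set of users, selected by the correlation of their codewords with the actual noise and interference. This is the main new ingredient.
\item Talagrand's transportation inequality \cite{talagrand}, to replace interference of almost maximal entropy by Gaussian noise. Its use in multiuser converses is due to Polyanskiy and Wu \cite{pw}.
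\item Threshold saturation for spatially coupled codes, in the form proved in \cite{hrv}.
\item Exponential power profiles that are flattened at their ends. Joseph and Barron \cite{jb} flattened the weak end for sparse superposition codes and obtained a gap to capacity of at most $O((\ln K)/K)$ for sections of $K$ bits; see also \cite{rv}. For the present problem, we obtain the constant and a lower bound over all profiles.
\end{enumerate}

Section~\ref{sec:model} introduces the system model and Section~\ref{sec:main} states the results. Section~\ref{sec:conv} proves the converse with Methods A, B, and C. Section~\ref{sec:ach} attains it with Methods D and E. Section~\ref{sec:pc} treats power control alone. Section~\ref{sec:ex} evaluates two examples and Section~\ref{sec:conc} concludes. Two calculations are deferred to the appendices.

\section{System Model}
\label{sec:model}

There are $M$ users with independent, uniformly distributed messages $W_m$ of $K$ bits, i.e., of
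\[
L=K\ln 2
\]
nats. The spectral efficiency $S>0$ is measured in nats per real channel use, and the blocklength is $n=\lfloor ML/S\rfloor$. The receiver observes
\begin{equation}
\br=\sum_{m=1}^M \bc_m+\bz,\qquad \bz\sim\cN(0,\Id_n),
\end{equation}
where the received codeword $\bc_m\in\mathbb R^n$ is an arbitrary function of $W_m$.

User $m$ has position $t_m=(m-\frac12)/M$ and path loss $\ell(t_m)$. The function $\ell:(0,1)\to(0,\infty)$ is continuously differentiable and nonincreasing, so the weakest users come first. We write $\ell(1)\ge0$ for its limit at $1$. The code may depend on $\ell$. Examples are $\ell(t)=(1-t)^2$, the continuous version of the path loss model in \cite{mueller}, and $\ell(t)=-1/\ln(1-t)$, which describes known gains with a Rayleigh distribution. The average transmit energy per bit is
\begin{equation}
\frac{E_{\rm b}}{N_0}=\cE\ln 2,\qquad
\cE=\frac1{2ML}\sum_{m=1}^M \ell(t_m)\,\E\|\bc_m\|^2 .
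\end{equation}
Fix $\epsilon\in(0,1)$ and let $p_m$ be the error probability of user $m$. Let $\cE^*(K,M)$ be the infimum of $\cE$ over all codes and decoders with $\sum_m p_m\le\epsilon M$. Only the average energy is counted. In particular, users may be silent for some or all of their messages. We write $\cE^*(K)$ for the upper or the lower limit of $\cE^*(K,M)$ as $M\to\infty$. All statements hold for both.

The following quantities are used throughout:
\begin{equation}
\eta_t=\e^{-2S(t-\epsilon)^+},\qquad
\phi(\eta)=\eta-1-\ln\eta,\qquad
\omega(\dd t)=|\ell'(t)|\,\dd t+\ell(1)\,\delta_1(\dd t).
\end{equation}
Here, $x^\pm=\max\{\pm x,0\}$ and $\delta_1$ is the unit mass at $1$. Thus, $\omega([t,1])=\ell(t)$. For infinitely long messages, $\eta_t$ is the multiuser efficiency at position $t$ under successive decoding when the users below $\epsilon$ are silent. The energy of that scheme is
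\begin{equation}
\label{eq:Einf}
\cE_\infty=\int_\epsilon^1\ell(t)\,\e^{2S(t-\epsilon)}\,\dd t=\frac1{2S}\int\Big(\frac1{\eta_t}-1\Big)\omega(\dd t),
\end{equation}
cf.\ \cite{cmk}.

Constants $c,C>0$ may change from line to line. They, and the symbols $O(\cdot)$ and $o(\cdot)$, depend only on $\ell$, $S$, $\epsilon$, and an auxiliary parameter $\kappa$. Asymptotic statements refer to $K\to\infty$. The letter $G$ denotes a standard Gaussian variable independent of everything else, $\mathrm Q$ its tail function, $h$ differential entropy, and $\mathrm D$ relative entropy.

\section{Asymptotic Energy per Bit}
\label{sec:main}

\subsection{Arbitrary Codes}

\begin{theorem}
\label{thm:main}
Let $S>0$, $\epsilon\in(0,1)$, and $\ell'<0$ on $(0,1)$. Then, as $K\to\infty$,
\begin{equation}
\label{eq:main}
\cE^*(K)=\cE_\infty+\frac{\cB}{L}+o\Big(\frac1L\Big),\qquad
\cB=\frac1{2S}\int_\epsilon^1|\ell'(t)|\,\e^{2S(t-\epsilon)}\,\dd t .
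\end{equation}
The right-hand side is attained by spatially coupled Gaussian codes with power control and AMP decoding. This achievability statement only requires $\ell'\le0$.
\end{theorem}

Comparing \eqref{eq:main} with \eqref{eq:Einf}, the system behaves as if, for every $t\in(\epsilon,1)$, the users below $t$ had to carry an additional $1/(2L)$ nats per channel use. The constraint on the total sum rate is exempt. For equal path losses, $\cB=0$. So, the term $\cB/L$ is caused by the near-far situation.

\subsection{Power Control Alone}

Let $\bx$ be uniform on the $2^K$ standard unit vectors of $\mathbb R^{2^K}$ and observe $\sqrt s\,\bx$ in standard Gaussian noise. Denote the mutual information by $I(s)$, the minimum mean squared error by $\mmse(s)$, and the minimum error probability by $p(s)$.

A \emph{power profile} is a joint distribution of $(t,q)$, where $t$ is uniform on $(0,1)$ and $q\ge0$ has finite mean. It assigns received energy $2Lq$ to users at position $t$, and it costs $\cE=\E[\ell(t)q]$. With independent identically distributed (iid) Gaussian codebooks and cancellation of posterior means, the multiuser efficiency is tracked by the recursion
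\begin{equation}
\label{eq:se}
\eta^{(i+1)}=\frac1{1+V(\eta^{(i)})},\qquad V(\eta)=2S\,\E\big[q\mmse(2Lq\eta)\big],\qquad \eta^{(0)}=0 .
\end{equation}
This is the state evolution of AMP \cite{hrv}. It increases to its smallest fixed point $\eta^*$. Let $\cE_{\rm PC}(K)$ be the infimum of the cost over all profiles with $\E\,p(2Lq\eta^*)\le\epsilon$. This is the power optimization of \cite{mueller}, with the best cancellation rule and without a restriction on the power levels.

\begin{theorem}
\label{thm:pc}
Let $S>0$, $\epsilon\in(0,1)$, and $\ell'\le0$ on $(0,1)$. Then, as $K\to\infty$,
\begin{equation}
\label{eq:pc}
\cE_{\rm PC}(K)=\cE_\infty+\Big(\cE_\infty+\frac{\ell(\epsilon)}{2S}+o(1)\Big)\frac{\ln L}{L}.
\end{equation}
\end{theorem}

If $\mmse$ in \eqref{eq:se} is replaced by a larger residual, the iterates stay below $\eta^*$. Hence, the lower bound in \eqref{eq:pc} also covers the recursion for the realizable, decision-directed cancellation rule of \cite{mueller}.

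\subsection{Orthogonal Constellations}

The functions $p$ and $\mmse$ are nonincreasing and at most $1$. Furthermore, $I'=\mmse/2$ \cite{gsv} and $I(\infty)=L$. Thus, $I$ is concave, and the deficit
\begin{equation}
d(s)=\min\{s/2,L\}-I(s)\ge0
\end{equation}
increases up to $s=2L$ and decreases afterwards. The following estimates are proved in Appendix~\ref{app:scalar}.

\begin{lemma}
\label{lem:scalar}
For large $K$, we have $p\le\mmse$ and
\begin{align}
d(2L\e^x)&\le C\sqrt L\,\e^{-L\min\{x^2,1\}/4}&& (x\in\mathbb R),\label{eq:dtail}\\
\int_{-1}^1 d(2L\e^x)\,\dd x&\le1+o(1),\label{eq:darea}\\
\mmse(2L\e^x)&\le \e^{-Lx^2/4}&& (x\ge0),\label{eq:mtail}\\
p(s)&\ge \mathrm Q\Big(\frac{s/2-L+\ln L}{\sqrt s}\Big)-\frac1L&& (s>0).\label{eq:plow}
\end{align}
\end{lemma}

\section{Lower Bound for Arbitrary Codes}
\label{sec:conv}

The classical sum-rate bound cuts the users at a fixed position. The users close to the cut, however, are all close to their decoding threshold, and chance decides on which side of it they fall. A cut that follows these fluctuations gives a stronger bound.

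\subsection{A Cut That Depends on the Interference}

\begin{lemma}
\label{lem:cut}
Let $\bv,\bc_1,\dots,\bc_b$ be independent random vectors in $\mathbb R^n$. Let $\bv$ have a bounded density and a finite second moment. Let each $\bc_i$ have mean zero and take at most $\e^L$ values, and let $\sum_i\E\,\bc_i\bc_i^{\sf T}\preceq\Gamma\Id$. Then, for $0<\eta\le\eta'\le1$,
\begin{align}
h\Big(\bv+\sum_i\bc_i\Big)\le{}&\frac n2\ln\frac{2\pi}\eta+\frac\eta2\E\|\bv\|^2
+\sum_i\E\min\Big\{L,\ \frac\eta2\|\bc_i\|^2+\frac{\eta}{\sqrt{\eta'}}\|\bc_i\|G\Big\}\nonumber\\
&+b\Big(\ln2+\frac\Gamma8\Big)+\sqrt{2b\Gamma\,\mathrm D\big(\bv\,\|\,\cN(0,\Id/\eta')\big)} .
\label{eq:cut}
\end{align}
\end{lemma}

\begin{proof}
Define
\[
X_i=\frac\eta2\|\bc_i\|^2+\eta\langle\bc_i,\bv\rangle,\qquad T=\{i:X_i\le L\}.
\]
The discrete variable $U=(T,(\bc_i)_{i\notin T})$ has entropy $H(U)\le b\ln2+L\sum_i\Pr(i\notin T)$. Given $U$, the codewords outside $T$ are a known shift. Together with the Gaussian bound on differential entropy, this gives
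\begin{equation}
\label{eq:cut1}
h\Big(\bv+\sum_i\bc_i\Big)\le H(U)+h\Big(\bv+\sum_{i\in T}\bc_i\Big)
\le H(U)+\frac n2\ln\frac{2\pi}\eta+\frac\eta2\E\Big\|\bv+\sum_{i\in T}\bc_i\Big\|^2 .
\end{equation}
Given $\bv$, the vectors $\bc_i1_{i\in T}$ are independent. Let $\ba_i=\E[\bc_i1_{i\in T}\mid\bv]$. Expanding the square,
\begin{equation}
\label{eq:cut2}
\frac\eta2\E\Big\|\bv+\sum_{i\in T}\bc_i\Big\|^2
=\frac\eta2\E\|\bv\|^2+\sum_i\E[X_i1_{i\in T}]+\frac\eta2\E\sum_{i\ne j}\langle\ba_i,\ba_j\rangle .
\end{equation}
The last sum is at most $\|\sum_i\ba_i\|^2$. Since the $\bc_i$ are centered, every unit vector $\bu$ satisfies
\[
\sum_i\langle\bu,\ba_i\rangle
=\sum_i\E\big[\langle\bu,\bc_i\rangle(1_{i\in T}-\tfrac12)\,\big|\,\bv\big]
\le\frac12\sum_i\sqrt{\E\langle\bu,\bc_i\rangle^2}\le\frac12\sqrt{b\Gamma}.
\]
So, the last term of \eqref{eq:cut2} is at most $b\Gamma/8$. Moreover, $L\Pr(i\notin T)+\E[X_i1_{i\in T}]=\E\min\{L,X_i\}$.

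It remains to replace $\bv$ in $X_i$ by a Gaussian vector. Talagrand's inequality \cite{talagrand} provides a coupling of $\bv$ with $\bg\sim\cN(0,\Id/\eta')$ such that
\[
\E\|\bv-\bg\|^2\le\frac2{\eta'}\mathrm D\big(\bv\,\|\,\cN(0,\Id/\eta')\big).
\]
Take $(\bv,\bg)$ independent of the codewords. The replacement changes $\sum_i\E\min\{L,X_i\}$ by at most
\[
\eta\sum_i\E|\langle\bc_i,\bv-\bg\rangle|\le\eta\sqrt{b\Gamma\,\E\|\bv-\bg\|^2}.
\]
As $\eta^2\le\eta'$, this is at most the last term of \eqref{eq:cut}. Finally, given $\bc_i$, the product $\langle\bc_i,\bg\rangle$ is distributed as $\|\bc_i\|G/\sqrt{\eta'}$.
\end{proof}

The next lemma quantifies what is gained from one user while the cut sweeps past it. The bound is uniform in the energy of the codeword, so no regularity of the code is needed. The proof is in Appendix~\ref{app:sweep}.

\begin{lemma}
\label{lem:sweep}
Let $\vartheta\to0$ and $\vartheta\sqrt L\to\infty$. Define $\Lambda(s,u)=\frac s2\e^{-u}+\sqrt{s\,\e^{-u-\vartheta}}\,G-L$. Then,
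\begin{equation}
\inf_{s\ge0}\Big[\int_0^\vartheta\E\,\Lambda(s,u)^+\dd u+\int_{-\vartheta}^0\E\,\Lambda(s,u)^-\dd u\Big]\ge1-o(1).
\end{equation}
\end{lemma}

\subsection{Energy in Terms of Slack}

We now prove the lower bound in Theorem~\ref{thm:main}. All estimates are uniform over $M\ge L^2$ and over the codes under consideration. Fix $0<\kappa<(1-\epsilon)/7$.

Subtracting the mean of each codebook lowers the energy and, with the decoder adjusted, preserves the error probabilities. Replacing $\ell$ by $\min\{\ell,\ell(\epsilon/2)\}$, i.e., deleting the part of $\omega$ below $\epsilon/2$, lowers $\cE$ and preserves $\cE_\infty$ and $\cB$. We make both changes. We may also assume
\begin{equation}
\label{eq:good}
\cE\le\cE_\infty+\cB/L,
\end{equation}
as there is nothing to prove otherwise.

Let $\rho_m=I(W_m;\br)\in[0,L]$ and $\br_t=\bz+\sum_{t_m\le t}\bc_m$. Define
\begin{equation}
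R(t)=\sum_{t_m\le t}\rho_m,\qquad J(t)=h(\br_t)-h(\bz),\qquad
A(t)=\frac n2\phi(\eta_t)+\frac{\eta_t}2\sum_{t_m\le t}\E\|\bc_m\|^2 .
\end{equation}
The quantity $J(t)$ is the information that $\br$ gives about the messages up to position $t$ when all other messages are known. Since the messages are independent, $J(t)\ge R(t)$. Therefore, the slack of the cut at $t$ satisfies
\begin{equation}
\label{eq:slack}
\Delta(t):=A(t)-R(t)\ge A(t)-J(t)=\mathrm D\big(\br_t\,\|\,\cN(0,\Id/\eta_t)\big)\ge0 .
\end{equation}

Let $\lambda(t)=\int_{[t,1]}\eta_\tau^{-1}\omega(\dd\tau)$. This function is nonincreasing and bounded by a constant $\lambda_0$. As $\lambda'(\epsilon)=\ell'(\epsilon)<0$, there is a $c_0>0$ with $|\lambda(t)-\lambda(\epsilon)|\ge c_0|t-\epsilon|$ for all $t$. By \eqref{eq:Einf} and Fubini's theorem,
\[
\frac1{2S}\int\frac{\phi(\eta_t)}{\eta_t}\,\omega(\dd t)=\int_\epsilon^1\lambda(t)\,\dd t-\cE_\infty .
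\]
Integrating the definition of $\Delta$ against $\omega(\dd t)/\eta_t$ and using $n\le ML/S$, we obtain
\begin{equation}
\label{eq:acc}
ML(\cE-\cE_\infty)\ge\int\frac{\Delta(t)}{\eta_t}\,\omega(\dd t)+\sum_m\lambda(t_m)\rho_m-ML\int_\epsilon^1\lambda(t)\,\dd t .
\end{equation}

Set $f_m=p_m$ for $t_m>\epsilon$ and $f_m=1-p_m$ otherwise. The error constraint implies $\sum_{t_m\le\epsilon}f_m\ge\sum_{t_m>\epsilon}f_m-1$. Hence,
\[
\sum_m\lambda(t_m)(1-p_m)\ge M\int_\epsilon^1\lambda(t)\,\dd t+c_0\sum_mf_m|t_m-\epsilon|-O(1).
\]
Fano's inequality gives $\rho_m\ge L(1-p_m)-H_2(f_m)$, where $H_2$ is the binary entropy in nats. We use $H_2(f_m)\le a_mf_m+\e^{-a_m}$ with $a_m=c_0L|t_m-\epsilon|/(2\lambda_0)$, and note that $\sum_m\e^{-a_m}=O(M/L)$. Then, \eqref{eq:acc} becomes
\begin{equation}
\label{eq:master}
ML(\cE-\cE_\infty)\ge\int\frac{\Delta(t)}{\eta_t}\,\omega(\dd t)+\frac{c_0L}2\sum_mf_m|t_m-\epsilon|-O(M/L).
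\end{equation}
By \eqref{eq:good}, the left-hand side is at most $\cB M$. Since $|\ell'|\ge c$ on $[\epsilon,1-\kappa]$ and $L-\rho_m\le Lp_m+\ln2$, it follows that
\begin{equation}
\label{eq:apriori}
\int_\epsilon^{1-\kappa}\Delta(t)\,\dd t=O(M),\qquad\sum_{t_m\ge\epsilon+\kappa}(L-\rho_m)=O(M).
\end{equation}

\subsection{Removing Strong Directions}

Lemma~\ref{lem:cut} needs a bound on the covariance. Let $\Gamma=L^{1/6}$. By \eqref{eq:apriori}, there is a $t^*\in[1-2\kappa,1-\kappa]$ with $\Delta(t^*)=O(M)$. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $\sum_{t_m\le t^*}\E\,\bc_m\bc_m^{\sf T}$. From $J(t^*)\le\frac12\sum_j\ln(1+\nu_j)$ and \eqref{eq:slack},
\[
\frac12\sum_j\phi\big(\eta_{t^*}(1+\nu_j)\big)\le\Delta(t^*)=O(M).
\]
All terms are nonnegative, and those with $\nu_j>\Gamma$ are at least $c\nu_j$. Consequently,
\begin{equation}
\label{eq:strong}
\sum_{\nu_j>\Gamma}\ln(1+\nu_j)\le\frac{\ln(1+\Gamma)}\Gamma\sum_{\nu_j>\Gamma}\nu_j=o(M).
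\end{equation}
Project all codewords onto the span of the eigenvectors with $\nu_j\le\Gamma$, leave the noise unchanged, and mark the resulting quantities by a tilde. Clearly, $\tilde A(t)\le A(t)$. Entropy is subadditive over this subspace and its complement. For $t\le t^*$, the complement contributes at most half of \eqref{eq:strong} to $J(t)$. Thus, $J(t)\le\tilde J(t)+o(M)$, and
\begin{equation}
\label{eq:proj}
\tilde J(t)\ge R(t)-o(M),\qquad
\mathrm D\big(\tilde\br_t\,\|\,\cN(0,\Id/\eta_t)\big)=\tilde A(t)-\tilde J(t)\le\Delta(t)+o(M)
\end{equation}
hold uniformly for $t\le t^*$.

\subsection{Sweeping the Cut}

Let $\theta=L^{-1/3}$ and $t\in[\epsilon+2\kappa,1-3\kappa]$. Apply Lemma~\ref{lem:cut} to $\bv=\tilde\br_{t-\theta}$ and the projected codewords of the $b\le3\theta M$ users with $t-\theta<t_m\le t+\theta$. Choose $\eta=\eta_t$ and $\eta'=\eta_{t-\theta}=\eta_t\e^{2S\theta}$. Since $\theta\Gamma\to0$, \eqref{eq:proj} shows that the second line of \eqref{eq:cut} is $o(M+\Delta(t-\theta))$.

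The minimum in \eqref{eq:cut} is $\min\{L,L+\Lambda_m(t)\}$ with
\[
\Lambda_m(t)=\frac{\eta_t}2\|\tilde\bc_m\|^2+\e^{-S\theta}\sqrt{\eta_t}\,\|\tilde\bc_m\|G-L .
\]
We write its mean as $\frac{\eta_t}2\E\|\tilde\bc_m\|^2-\E\Lambda_m(t)^+$ for $t_m\le t$, and as $L-\E\Lambda_m(t)^-$ for $t_m>t$. After subtracting $h(\bz)$, \eqref{eq:cut} reads
\[
\tilde J(t+\theta)\le\tilde A(t)-\sum_{t-\theta<t_m\le t}\E\Lambda_m(t)^+
+\sum_{t<t_m\le t+\theta}\big(L-\E\Lambda_m(t)^-\big)+o\big(M+\Delta(t-\theta)\big).
\]
With the first part of \eqref{eq:proj}, this yields
\begin{equation}
\label{eq:local}
\Delta(t)\ge\sum_{t-\theta<t_m\le t}\E\Lambda_m(t)^++\sum_{t<t_m\le t+\theta}\E\Lambda_m(t)^-
-\sum_{t<t_m\le t+\theta}(L-\rho_m)-o\big(M+\Delta(t-\theta)\big).
\end{equation}

Multiply \eqref{eq:local} by $|\ell'(t)|/\eta_t$ and integrate over $[\epsilon+2\kappa,1-3\kappa]$. This weight is positive and uniformly continuous there. By \eqref{eq:apriori}, the last two terms contribute $O(\theta M)+o(M)=o(M)$. The other terms are nonnegative. A user with $t_m\in[\epsilon+3\kappa,1-4\kappa]$ contributes at least
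\[
(1-o(1))\frac{|\ell'(t_m)|}{\eta_{t_m}}\Big[\int_{t_m}^{t_m+\theta}\E\Lambda_m(t)^+\dd t+\int_{t_m-\theta}^{t_m}\E\Lambda_m(t)^-\dd t\Big].
\]
Given $\tilde\bc_m$, we have $\Lambda_m(t)=\Lambda(s,u)$ with $s=\eta_{t_m}\|\tilde\bc_m\|^2$, $u=2S(t-t_m)$, and $\vartheta=2S\theta$. By Lemma~\ref{lem:sweep}, the bracket is at least $(1-o(1))/(2S)$. Summing over the users and using \eqref{eq:master} with $\Delta\ge0$, we arrive at
\[
L(\cE-\cE_\infty)\ge\frac1{2S}\int_{\epsilon+3\kappa}^{1-4\kappa}\frac{|\ell'(t)|}{\eta_t}\,\dd t-o(1).
\]
Letting $\kappa\to0$ after $K\to\infty$ proves the lower bound in Theorem~\ref{thm:main}.

\section{Attaining the Bound}
\label{sec:ach}

\subsection{Spatial Coupling}

We use the following form of \cite[Theorem~2]{hrv}.

\begin{proposition}
\label{prop:hrv}
Let the random vector $\bx$ take finitely many values, let $\mu>0$, and define
\[
F(\eta)=\mu I(\bx;\sqrt\eta\,\bx+\bg)+\tfrac12\phi(\eta)
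\]
with $\bg$ standard Gaussian. Suppose that $0<\eta_0<1$ and $F(\eta)>F(1)$ for all $\eta\in(0,\eta_0]$. Then, there are coupling parameters and a number of iterations, both independent of $n$, with the following property. Let $(\mu+o(1))n$ iid copies of $\bx$, called sections, be multiplied by a spatially coupled Gaussian matrix with $n$ rows and columns of unit mean square norm, and observed in standard Gaussian noise. As $n\to\infty$, the fraction of sections decoded wrongly by AMP converges almost surely to a limit that is at most the minimum error probability for detecting $\bx$ from $\sqrt{\eta_0}\,\bx+\bg$.
\end{proposition}

The potential in \cite[Eq.~(19)]{hrv} is $F/\mu$ at effective noise variance $1/\eta$. The cited theorem bounds the final noise variance, up to an arbitrarily small tolerance, by the largest one that minimizes the potential at a density slightly above $\mu$. The strict inequality assumed here survives these small changes.

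\subsection{The Power Profile}

Assume only $\ell'\le0$ and fix $\kappa>0$. The users below $\epsilon'=\epsilon-L^{-2}$ are silent. The others are indexed by $u=2S(t-\epsilon')\in[0,Y]$, with $Y=2S(1-\epsilon')$. Their received energy is $2Lq(u)$, where $q=\cP'$ and $\cP(0)=1$. Such a profile costs
\begin{equation}
\label{eq:cost}
\cE=\frac1{2S}\int_{[\epsilon',1]}\big(\cP(2S(t-\epsilon'))-1\big)\,\omega(\dd t).
\end{equation}
Let $\theta_1=(\ln L)/\sqrt L$. Choose $\theta_2\le\theta_1$ such that $L\theta_2^2\to\infty$, but so slowly that
\begin{equation}
\label{eq:slow}
L\theta_2^2\,\Big[\ell\Big(1-\frac{\theta_1}{2S}\Big)-\ell(1)\Big]\to0 .
\end{equation}
Set
\begin{equation}
\label{eq:profile}
\cP(u)=\e^{u+(1+\kappa)/L}\quad\text{for }\theta_1\le u\le Y-\theta_2,\qquad \cP(Y)=\e^{Y+\kappa/L},
\end{equation}
and interpolate linearly on the two end intervals. On these, $\ln q$ takes the constant values
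\[
x_1=\big(\tfrac12+o(1)\big)\theta_1,\qquad x_2=Y-\big(\tfrac12+o(1)\big)\theta_2,
\]
because $1/L=o(\theta_j^2)$. In particular, $q$ is nondecreasing and bounded.

On the $j$th end interval, $\cP(u)-\e^u=O(\theta_j^2)$. Compared with $\cP(u)=\e^u$, the lower end adds $O(\theta_1^3)=o(1/L)$ to \eqref{eq:cost}. The upper end adds $o(1/L)$ by \eqref{eq:slow}, apart from the mass of $\omega$ at $t=1$. Altogether,
\begin{equation}
\label{eq:achcost}
L(\cE-\cE_\infty)\to(1+\kappa)\cB+\frac{\kappa\,\ell(1)}{2S\eta_1}.
\end{equation}

\subsection{The Potential}

With $\eta=\e^{-y}$, define
\[
\Phi(y)=\frac1L\int_0^YI\big(2Lq(u)\e^{-y}\big)\,\dd u+\phi(\e^{-y})-Y .
\]
We claim that, for large $K$,
\begin{equation}
\label{eq:claim}
\Phi(y)>0\qquad\text{for all }y\ge y_0:=x_1-\theta_1/4 .
\end{equation}

Write $\Phi=\Psi-\Omega$, where $\Psi$ results from replacing $I(s)$ by $\min\{s/2,L\}$. Let $u_y$ be a point such that $q\le\e^y$ to its left and $q\ge\e^y$ to its right. Direct integration gives
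\begin{equation}
\label{eq:Psi}
\Psi(y)=\big[\ln\cP(u_y)-u_y\big]+\phi\big(\e^{-y}\cP(u_y)\big).
\end{equation}
We take $u_y=0$ for $y<x_1$, $u_y\in[\theta_1,Y-\theta_2]$ for $x_1\le y\le x_2$, and $u_y=Y$ for $y>x_2$. In these three ranges, the bracket equals $0$, $(1+\kappa)/L$, and $\kappa/L$, respectively. The remainder is
\[
\Omega(y)=\frac1L\int_0^Yd\big(2Lq(u)\e^{-y}\big)\,\dd u=\Omega_0+\Omega_1+\Omega_2,
\]
split into the middle interval and the two ends. On the middle interval, $\ln q$ has slope one. By \eqref{eq:dtail} and \eqref{eq:darea},
\[
\Omega_0\le\frac{1+o(1)}L,\qquad
\Omega_j\le\frac{C\theta_j}{\sqrt L}\,\e^{-L\min\{(y-x_j)^2,1\}/4}\quad(j=1,2).
\]
Hence, $\Omega_j=o(\theta_j^2)$ for all $y$, and $\Omega_j=o(1/L)$ if $|y-x_j|\ge\theta_j/4$. There are three cases.
\begin{enumerate}
\item Let $|y-x_j|\le\theta_j/4$ for some $j$. Then, $|\ln\cP(u_y)-y|\ge(\frac14-o(1))\theta_j$. So, $\Psi\ge c\theta_j^2$, whereas $\Omega=o(\theta_j^2)$.
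\item Let $x_1+\theta_1/4<y<x_2-\theta_2/4$. Then, $\Psi\ge(1+\kappa)/L$, whereas $\Omega\le(1+o(1))/L$.
\item Let $y>x_2+\theta_2/4$. Then, $\Psi\ge\kappa/L$. Since $\ln q-y\le-\theta_2/4$ everywhere, \eqref{eq:dtail} gives $\Omega_0=o(1/L)$. So, $\Omega=o(1/L)$.
\end{enumerate}
All estimates are uniform in $y$, which proves \eqref{eq:claim}.

\subsection{The Code}

Divide $[0,Y]$ into $N=\lceil L^2\rceil$ equal classes and round $q$ up to its supremum $q_j$ on class $j$. As $q$ is monotone and bounded, this costs $O(L^{-2})$. Form sections from one user of each class. The $O(N)$ users left over stay silent, which is immaterial as $M\to\infty$. A section $\bx$ is the concatenation of $N$ independent random standard unit vectors of length $2^K$, the $j$th scaled by $\sqrt{2Lq_j}$. Every user transmits a scaled column of the matrix, so no cooperation is involved.

The density of sections is $\mu=Y/(2NL)$. The potential of Proposition~\ref{prop:hrv} satisfies $2F(1)\le Y$ and $2F(\e^{-y})\ge Y+\Phi(y)$. By \eqref{eq:claim}, the proposition applies with $\eta_0=\e^{-y_0}$. Since $\ln q_j-y_0\ge\theta_1/4$, \eqref{eq:mtail} bounds the limiting section error rate by
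\[
N\e^{-(\ln L)^2/64}=o(L^{-2}).
\]
Including the silent users, the limiting fraction of user errors is thus below $\epsilon$. By the law of large numbers, the energy of the random code converges in probability to the cost of the rounded profile. So, there are deterministic codes that meet the error constraint at this limiting energy. For fixed $K$, decoding takes a bounded number of products with a matrix of size at most $n\times2^KM$ and with its transpose. Letting $\kappa\to0$ in \eqref{eq:achcost} completes the proof of Theorem~\ref{thm:main}.

It is instructive to omit the offsets $(1+\kappa)/L$ and $\kappa/L$ in \eqref{eq:profile}. The cost drops to $\cE_\infty+o(1/L)$. Still, $\cP(u)\ge\e^u$ with $q$ nondecreasing, so the sum-rate constraint of every fixed set of active users holds. Each active user also has enough energy for error probability $o(L^{-2})$ in the absence of the others. Therefore, these classical constraints cannot produce the term $\cB/L$.

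\section{The Limit of Power Control}
\label{sec:pc}

This section proves Theorem~\ref{thm:pc}. Fix $\kappa\in(0,1)$ and let
\[
\sigma=\frac1{\sqrt L},\qquad\theta_0=\sqrt{\frac{2\ln L}L}.
\]
By \eqref{eq:Einf},
\begin{equation}
\label{eq:lam}
\frac1{2S}\int_{[\epsilon,1]}\frac{\omega(\dd t)}{\eta_t}=\cE_\infty+\frac{\ell(\epsilon)}{2S}.
\end{equation}

\subsection{Lower Bound}

Take any profile that meets the error constraint. Write $\eta^*=\e^{-y^*}$, $x=\ln q$, $Y=2S(1-\epsilon)$, and $\theta=(1-\kappa)\theta_0$. As $\eta^*$ is the smallest fixed point of \eqref{eq:se},
\begin{equation}
\label{eq:tunnel}
\e^{-y}V(\e^{-y})\le1-\e^{-y}\qquad\text{for all }y\ge y^*.
\end{equation}
Since $I'=\mmse/2$, this means that
\[
\Phi(y)=\frac{2S}L\,\E\,I(2L\e^{x-y})+\phi(\e^{-y})-Y
\]
is nondecreasing for $y\ge y^*$. Furthermore, \eqref{eq:plow} gives $\mmse(s)\ge p(2L)\ge\frac13$ for $s\le2L$. Thus, \eqref{eq:tunnel} also limits the fraction of users in a slice of energies:
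\begin{equation}
\label{eq:slice}
\Pr(\xi-\sigma\le x\le\xi)\le C\xi\qquad\text{for all }\xi\ge y^*.
\end{equation}

Now, let $0\le y\le\min\{y^*+\theta,Y\}$. First, consider users with $x\le y^*+\theta$, and let $s=2L\e^{x-y^*}$ be their final signal-to-noise ratio. We claim
\begin{equation}
\label{eq:low}
\frac{I(2L\e^{x-y})}L\ge\frac{I(s\e^{-\theta})}L\ge1-p(s)-\frac2L .
\end{equation}
The first inequality is monotonicity. The second follows from \eqref{eq:dtail} and \eqref{eq:plow}:
\begin{itemize}
\item For $s\le1.8L$, we have $1-p(s)\le2/L$.
\item For $1.8L<s\le2L$, the middle term is at least $0.9-o(1)$, and $p(s)\ge\frac13$.
\item For $2L<s\le2L\e^\theta$, the middle term is at least $1-\theta-C\sigma$. Here, $p(s)\ge p(2L\e^\theta)\ge L^{-(1-\kappa)^2/2-o(1)}$, which exceeds $\theta+C\sigma$ for large $K$.
\end{itemize}

The other users have $x>y^*+\theta\ge y$, so $I(2L\e^{x-y})=L-d(2L\e^{x-y})$. Sort them into the slices $y+j\sigma<x\le y+(j+1)\sigma$, $j\ge0$. Every slice that contains such users ends above $y^*$. By \eqref{eq:slice} and \eqref{eq:dtail},
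\[
\frac1L\E\big[d(2L\e^{x-y})\,1_{x>y^*+\theta}\big]\le C\sigma\sum_{j\ge0}\big(y+(j+1)\sigma\big)\e^{-j^2/4}+C\e^{-L/4}\le C\sigma(y+\sigma).
\]
Together with \eqref{eq:low} and the error constraint, this gives
\[
\Phi(y)\ge\phi(\e^{-y})-C\sigma(y+\sigma)\qquad\text{for }0\le y\le\min\{y^*+\theta,Y\}.
\]
On $[0,Y]$, we have $\phi(\e^{-y})\ge cy^2$. Also, $\sigma=o(\theta)$, and $\Phi$ is nondecreasing beyond $y^*+\theta$. Hence, uniformly over all profiles,
\begin{equation}
\label{eq:Philow}
\Phi\ge-\frac CL\ \text{ on }[0,Y],\qquad \Phi\ge(1-o(1))\frac{\theta^2}2\ \text{ on }[\theta,Y].
\end{equation}

For $\tau\in[\epsilon,1]$, evaluate $\Phi$ at $y=2S(\tau-\epsilon)$. Bound $I(s)$ by $s/2$ for the users with $t\le\tau$ and by $L$ for the others. Rearranging,
\[
\E[q\,1_{t\le\tau}]\ge\frac{1-\eta_\tau+\Phi(2S(\tau-\epsilon))}{2S\eta_\tau}.
\]
The cost of the profile is $\int\E[q\,1_{t\le\tau}]\,\omega(\dd\tau)$. By \eqref{eq:Einf}, \eqref{eq:lam}, and \eqref{eq:Philow}, it is at least
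\[
\cE_\infty+\Big(\cE_\infty+\frac{\ell(\epsilon)}{2S}-o(1)\Big)(1-\kappa)^2\frac{\ln L}L .
\]

\subsection{Upper Bound}

Now, let $\theta=(1+2\kappa)\theta_0$ and $\alpha=1-(1+1/L)\e^{-\theta}$. The users below $\epsilon'=\epsilon-1/L$ are silent. For the others, set $u=2S(t-\epsilon')$ and
\[
\ln q(u)=\theta+(u-\alpha)^+ .
\]
Extending the profile to all $u\ge0$ can only increase $V$. With $s=2L\e^{\theta-y}$, we get
\begin{equation}
\label{eq:Vup}
\e^{-y}V(\e^{-y})\le\frac{\alpha sI'(s)+L-I(s)}L\le1-\frac{I((1-\alpha)s)}L,
\end{equation}
where the second step uses the concavity of $I$. We show that $\e^{-y}V(\e^{-y})<1-\e^{-y}$ for all $y\ge\sigma$. Let $y_1=(1+\kappa)\theta_0$.

For $\sigma\le y\le y_1$, we have $2L\e^{\kappa\theta_0}\le s\le2L\e^\theta$. By \eqref{eq:dtail} and \eqref{eq:mtail}, the middle term of \eqref{eq:Vup} is at most $C\theta L^{-\kappa^2/2}=o(\sigma)$, which suffices.

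For $y\ge y_1$, let $s'=(1-\alpha)s=2L(1+1/L)\e^{-y}$. It suffices to show $2I(s')/s'>1/(1+1/L)$. By concavity, $I(s')/s'$ is nondecreasing in $y$, so only $y=y_1$ needs to be checked. There, \eqref{eq:dtail} gives
\[
1-\frac{2I(s')}{s'}=\frac{2d(s')}{s'}\le L^{-1/2-(1+\kappa)^2/2+o(1)}=o(1/L).
\]

Consequently, $\eta^*\ge\e^{-\sigma}$. By \eqref{eq:mtail}, the active users contribute at most $C\theta\,\e^{-L(\theta-\sigma)^2/4}=o(1/L)$ to the error probability. So, the error constraint is met.

For $u\ge\alpha$, we have $\cP(u)=1+\int_0^uq=\e^{u+\theta-\alpha}-1/L$. For $u<\alpha$, $\cP$ is a tangent of this convex function. Thus, $\cP(u)\le\e^{u+\theta-\alpha}$ everywhere, with $\theta-\alpha=(1+o(1))\theta^2/2$. By \eqref{eq:cost} and \eqref{eq:lam}, the cost is at most
\[
\cE_\infty+\Big(\cE_\infty+\frac{\ell(\epsilon)}{2S}+o(1)\Big)(1+2\kappa)^2\frac{\ln L}L .
\]
Letting $\kappa\to0$ in both bounds proves Theorem~\ref{thm:pc}.

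\section{Examples}
\label{sec:ex}

Let $Y=2S(1-\epsilon)$. The decibel values below evaluate the leading terms only. The theorems do not bound the remainders at any particular $K$.

\subsection{Equal Path Loss}

For $\ell=1$, we have $\cE_\infty=(\e^Y-1)/(2S)$ and
\[
\frac{\cE_{\rm PC}(K)}{\cE_\infty}=1+\frac{1+o(1)}{1-\e^{-Y}}\cdot\frac{\ln L}L,\qquad
\frac{\cE^*(K)}{\cE_\infty}\le1+o\Big(\frac1L\Big).
\]
For large $Y$, the first expression amounts to $0.26$~dB at $K=100$ and $1.2$~dB at $K=8$. The gaps found numerically in \cite{mueller} are about $0.25$~dB and $1.5$~dB.

\subsection{Continuous Path Loss}

For users spread uniformly along a line in free space, $\ell(t)=(1-t)^2$. Then,
\[
\cE_\infty=\frac{\e^Y-1-Y-Y^2/2}{4S^3},\qquad\cB=\frac{\e^Y-1-Y}{4S^3}.
\]
In this example, $\cE_\infty+\ell(\epsilon)/(2S)=\cB$. By \eqref{eq:lam}, this identity holds whenever $\ell(1)=0$, which includes the Rayleigh case. The excess energy of power control alone is then $(1+o(1))\ln L$ times that of the best code. For users on a line, $K=100$, and large $Y$, the two leading terms amount to $0.26$~dB and $0.06$~dB.

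\section{Conclusions}
\label{sec:conc}

With known, smoothly distributed path losses and a fixed error probability, messages of $K$ bits raise the minimum energy per bit by an explicit multiple of $1/K$, to leading order. This is much less than the $K^{-1/2}$ of a single user, since favorable and unfavorable fluctuations of different users largely offset each other. What remains is their variance, and no code avoids it.

Gaussian random codes with iterative soft cancellation reach this limit when power control is combined with spatial coupling. With power control alone, the weakest active users need a relative margin of about $\sqrt{2(\ln L)/L}$ over their threshold, and all stronger users pay for the resulting interference. With coupling, the cost of such a margin is confined to a thin layer of users.

The results concern the limit of many users followed by long messages. They do not give the exact trade-off at a fixed $K$, and they do not cover gains that are unknown to the transmitters.

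\appendices

\section{Estimates for Orthogonal Constellations}
\label{app:scalar}

Let the first unit vector be sent and consider likelihood ratios with respect to pure noise. That of the true vector is $\e^{L+X}$, where $X=a+\sqrt s\,G$ and $a=s/2-L$. The sum $Z$ of the other likelihood ratios is independent of $X$ and has mean less than $\e^L$. If $\boldsymbol\pi$ is the posterior distribution, then $\pi_1=1/(1+Z\e^{-L-X})$.

By Jensen's inequality, $L-I(s)=-\E\ln\pi_1\le\E\ln(1+\e^{-X})$. Using $\ln(1+\e^{-X})+X=\ln(1+\e^X)$ for $a<0$, and the symmetry of $G$ for $a\ge0$, we obtain
\begin{equation}
\label{eq:dbasic}
d(s)\le\E\ln\big(1+\e^{\sqrt s\,G-|a|}\big).
\end{equation}
Let $s=2L\e^x$. Then, $a^2/(2s)=L\sinh^2(x/2)\ge Lx^2/4$. For $|x|\le1$ and large $K$, the number $\beta=\max\{|a|/s,1/\sqrt s\}$ is at most $1$, so $\ln(1+\e^u)\le\e^{\beta u}/\beta$ for all $u$. Hence,
\[
d(s)\le\sqrt s\,\e^{\beta^2s/2-\beta|a|}\le\sqrt s\,\e^{1-a^2/(2s)}.
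\]
This is \eqref{eq:dtail} for $|x|\le1$. The monotonicity of $d$ on either side of $2L$ extends it to all $x$.

From \eqref{eq:dbasic}, we also get $d(s)\le\ln2+\E(\sqrt s\,G-|a|)^+$. For $x=z/\sqrt L$ with fixed $z$, this bound, divided by $\sqrt L$, converges to $\E(\sqrt2\,G-|z|)^+$. By \eqref{eq:dtail} and the reverse Fatou lemma,
\[
\limsup_{K\to\infty}\int_{-1}^1d(2L\e^x)\,\dd x\le\int_{\mathbb R}\E(\sqrt2\,G-|z|)^+\,\dd z=1,
\]
which is \eqref{eq:darea}.

Next, $\mmse(s)=1-\E\|\boldsymbol\pi\|^2\ge1-\E\max_j\pi_j=p(s)$. Moreover, $\E\|\boldsymbol\pi\|^2=\E\pi_1$. For $a\ge0$, Jensen's inequality and $a/s\le1$ give
\[
\mmse(s)=\E(1-\pi_1)\le\E\min\{1,\e^{-X}\}\le\E\,\e^{-aX/s}=\e^{-a^2/(2s)},
\]
which proves \eqref{eq:mtail}.

Finally, \eqref{eq:plow} is the threshold converse of \cite{vh}. On the event $X\le-\ln L$, the density of the observation is at most $\e^L/L$ times that of pure noise. The $\e^L$ decision regions are disjoint. So, this event occurs together with a correct decision with probability at most $1/L$, and $p(s)\ge\Pr(X\le-\ln L)-1/L$.

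\section{Contribution of a Single User}
\label{app:sweep}

To prove Lemma~\ref{lem:sweep}, take any sequence $s=2L\e^{z_L/\sqrt L}$, with $z_L=-\infty$ allowed. Passing to a subsequence, let $z_L\to z\in[-\infty,\infty]$. The substitution $u=y/\sqrt L$ turns the expression in the lemma into
\begin{equation}
\label{eq:scaled}
\int_0^{\vartheta\sqrt L}\E\Big(\frac{\Lambda(s,y/\sqrt L)}{\sqrt L}\Big)^{\!+}\dd y
+\int_{-\vartheta\sqrt L}^0\E\Big(\frac{\Lambda(s,y/\sqrt L)}{\sqrt L}\Big)^{\!-}\dd y .
\end{equation}

If $z$ is finite, then $\Lambda(s,y/\sqrt L)/\sqrt L\to z-y+\sqrt2\,G$ for every $y$. By Fatou's lemma, the lower limit of \eqref{eq:scaled} is at least
\[
\E\Big[\int_0^\infty(z+\sqrt2\,G-y)^+\dd y+\int_{-\infty}^0(z+\sqrt2\,G-y)^-\dd y\Big]
=\frac12\E(z+\sqrt2\,G)^2=1+\frac{z^2}2\ge1 .
\]

If $z=\pm\infty$, then $\E\Lambda(s,y/\sqrt L)/\sqrt L=\sqrt L\,(\e^{(z_L-y)/\sqrt L}-1)\to\pm\infty$ for every $y$. Since $\E[\Lambda^\pm]\ge(\E\Lambda)^\pm$, one of the two integrals in \eqref{eq:scaled} tends to infinity. This proves the lemma.

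\end{document}
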